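\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Privacy of Gradient Descent Perturbed on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding a uniformly random unit vector to the gradient is a standard way to escape saddle points. One such step has no differential privacy, because distinct spheres carry mutually singular measures. We show that withholding every second iterate is enough to make the algorithm private on smooth non-convex losses. In high dimension, the worst-case privacy curve of the full-gradient algorithm converges to exactly that of Gaussian noise with the same covariance. The effect requires a step size below the inverse smoothness, and this threshold is sharp. We also determine the order of the sample size needed for $T$ steps in every fixed dimension $d\ge2$ and for every release interval. When every second iterate is released, it is $T^2$, $T$, $T^{2/3}$, $\sqrt{T\log T}$ and $\sqrt T$ for $d=2,3,4,5$ and $d\ge6$ respectively.
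\end{abstract}

\section{Introduction}
Differential privacy limits what the output of an algorithm reveals about one record \cite{DR}. In Empirical Risk Minimization (ERM), it is usually obtained by adding Gaussian noise to the gradients, so that each step is private, and then composing the steps \cite{Abadi}. Gradients are also perturbed in order to escape saddle points. For this purpose, Ge et al.\ \cite{Ge} add a uniform sample from the surface of the unit sphere.

Tholeti and Kalyani \cite{TK} asked how much privacy such perturbations provide. For noise from the solid ball, they proved a $(0,\delta)$ guarantee that grows linearly with the number of steps. They set the sphere aside, noting that a noisy gradient lies at distance exactly one from the true gradient and therefore gives it away. This is correct for an observer who sees two consecutive iterates. We ask what happens for an observer who never does. Can steps that each have no privacy make up a private algorithm, and how private can it be?

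Hiding iterates is known to amplify privacy for convex losses \cite{FMTT,AT} and on bounded domains \cite{AD}, though not for unrestricted non-convex losses \cite{Ann}. These results concern steps that are already private. The central limit theorem of \cite{DSZ} and the accountant for spherically symmetric noise in \cite{WBP} require the noise to have a density. Watkins and Arora \cite{WA} study the map from noise to iterate when the objective is perturbed once. For the inherent noise of zeroth-order methods, \cite{GRS} gives negative results. We know of no earlier guarantee for noise on the sphere, beyond the chance that a record is never sampled.

We prove three theorems. Theorem \ref{thm:gauss} shows that two steps on the sphere can be accounted for as a Gaussian mechanism. Its leading constant is optimal for full gradients. The benchmark is a demanding one, since for small $\delta$ the Gaussian is asymptotically the best additive noise of a given variance \cite{WBP}. Theorem \ref{thm:dim} gives matching upper and lower bounds on the sample size in each fixed dimension. Theorem \ref{thm:rough} dispenses with the Lipschitz Hessian for $d\ge7$ and covers other noise distributions.

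Our main device is a deformation of the noise that changes the database while keeping every released iterate fixed. This is in the spirit of Moser's flow method \cite{Moser} and Malliavin's integration by parts \cite{Nualart}. We first fix the definitions and the setting, and then give the algorithm and its guarantees.

\section{Definitions and background}
\begin{definition}[Privacy profile]
For probability measures $P,Q$ and $\epsilon\ge0$, let $D_\epsilon(P\|Q)=\sup_{\mathcal A}[P(\mathcal A)-e^\epsilon Q(\mathcal A)]$. The profile of the pair is $\max\{D_\epsilon(P\|Q),D_\epsilon(Q\|P)\}$. At $\epsilon=0$ it is the total variation distance $\mathrm{TV}$.
\end{definition}
\begin{definition}[$(\epsilon,\delta)$-privacy]
Two databases are neighbours if one arises from the other by replacing a record. A mechanism is $(\epsilon,\delta)$-private if its output laws on any two neighbours have profile at most $\delta$ at $\epsilon$.
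\end{definition}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The profile of $(\mathcal N(0,1),\mathcal N(\mu,1))$ is
\[
\delta_\mu(\epsilon)=\sup_{z\in\mathbb R}\,[\Phi(z)-e^\epsilon\Phi(z-\mu)].
\]
We write $\Sp$ for the unit sphere of $\mathbb R^d$, where $d\ge2$, and $\Pi_u=I-uu^\top$. We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Domination} \cite{DRS,ZDW}. Say that $(P',Q')$ dominates $(P,Q)$ if $D_\epsilon(P\|Q)\le D_\epsilon(P'\|Q')$ and $D_\epsilon(Q\|P)\le D_\epsilon(Q'\|P')$ for all $\epsilon\ge0$. Equivalently, one Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$. If $(P',Q')$ dominates each of $n$ adaptive rounds given any past, then its $n$-fold product dominates the whole process.
\item[(F2)] \emph{Hellinger distance.} The quantity $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ satisfies $H^2/2\le\mathrm{TV}\le H$. On finite measures, it is subadditive and does not increase under maps. If each of $n$ adaptive rounds has $H^2\le h$, then the process has $H^2\le nh$. For independent rounds, $1-H^2/2$ is multiplicative.
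\item[(F3)] \emph{Concentration} \cite{Ledoux}. If $v$ is uniform on $\Sp$ and $f$ is $1$-Lipschitz, then $\|f(v)-\E f(v)\|_{L^r}\le C\sqrt{r/d}$ for $r\ge1$. Also, $\Pr(|v_1|>t)\le2e^{-dt^2/2}$.
\end{itemize}

\section{Problem setting}
A database $S=(z_1,\dots,z_N)$, with $N\ge2$, defines the risk $L_S(w)=\frac1N\sum_i\ell(w;z_i)$ on $\mathbb R^d$. Convexity is not assumed. We impose the regularity conditions of \cite{TK} on each record:
\begin{enumerate}
\item $\nabla\ell(\cdot;z)$ is $\beta$-Lipschitz.
\item $\nabla^2\ell(\cdot;z)$ is $\rho$-Lipschitz in operator norm.
\item $|\nabla\ell(w;z)-\nabla\ell(w;z')|\le\Delta$ for all $w,z,z'$, where $\Delta>0$.
\end{enumerate}
For a step size $\eta$, put
\[
\lambda=1-\eta\beta,\qquad \varrho=\eta^2\rho,\qquad \Delta'=2\min\{1,\sqrt{\varrho\Delta}\}.
\]
A central difference of step $t$ gives $\|\nabla^2\ell(w;z)-\nabla^2\ell(w;z')\|\le\Delta/t+\rho t$. Together with Assumption 1, this shows that $\eta\|\nabla^2\ell(w;z)-\nabla^2\ell(w;z')\|\le\Delta'$ whenever $\lambda>0$.

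\section{Algorithm and guarantees}
Algorithm \ref{alg} is the perturbed gradient descent of \cite{TK} with the original noise of \cite{Ge}. The batch size $B$ is $1$ or $N$, and $k$ divides $T$.

\begin{algorithm}[H]
\caption{Gradient descent perturbed on a sphere}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: public starting point $w_0$, release interval $k$
\For{$t=1,\dots,T$}
\State Let $f_t=L_S$ if $B=N$; let $f_t=\ell(\cdot;z_i)$ for a fresh uniform index $i$ if $B=1$
\State Draw $n_t$ uniformly from $\Sp$
\State $w_t\gets w_{t-1}-\eta(\nabla f_t(w_{t-1})+n_t)$
\EndFor
\State \textbf{Release} $w_k,w_{2k},\dots,w_T$
\end{algorithmic}
\end{algorithm}

Let $\hat\delta(\epsilon)$ be the supremum of the profile of the release over admissible losses, starting points and neighbouring databases. A guarantee for $k=2$ also covers the release of $w_T$ alone.

In the variables $y_t=w_t/\eta$ and $u_t=-n_t$, a step reads
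\[
y_t=F(y_{t-1})+u_t,\qquad F(y)=y-\nabla f_t(\eta y).
\]
Suppose $\lambda>0$, and put $\tau=\Delta/B$ and $\tau'=\Delta'/B$. Let $F_0,F_1$ be the maps of two neighbouring databases if $B=N$, or of any two records if $B=1$. Then $h=F_1-F_0$ and $F_\theta=F_0+\theta h$, for $0\le\theta\le1$, satisfy
\begin{equation}\label{eq:maps}
\lambda I\preceq DF_\theta\preceq2I,\qquad \mathrm{Lip}(DF_\theta)\le\varrho,\qquad |h|\le\tau,\qquad\|Dh\|\le\tau'.
\end{equation}
In proving upper bounds we may take the losses to be $C^\infty$. Indeed, mollification preserves each assumption, the output laws converge weakly, and $D_\epsilon$ and $H^2$ are weakly lower semicontinuous.

All our lower bounds use $B=N$, $w_0=0$ and
\begin{equation}\label{eq:quad}
\ell(w;z)=\tfrac\alpha2|w|^2-\ip zw,\qquad z\in\{0,\Delta e_1\},\qquad0\le\alpha\le\beta.
\end{equation}
The database $S$ consists of zeros, and $S'$ has one nonzero record. Thus $F_0(y)=(1-\eta\alpha)y$ and $h=\tau e_1$.

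\subsection{Privacy guarantees}
In this subsection, $C$ denotes universal constants.

\begin{theorem}\label{thm:gauss}
There is a universal $C_*\ge1$ for which the following holds. Let $k=2$, $\eta\beta<1$ and $0<\zeta<1$. Suppose that $\log(8/\zeta)\le\lambda^2d/512$, that $\tau\le\lambda^2/512$, and that
\[
\mu:=\sqrt{2d}\,\tau+C_*\sqrt{\log(8/\zeta)}\;\frac{(1+\varrho)\tau+\tau'}{\lambda}\le1 .
\]
\begin{enumerate}
\item[(a)] If $B=N$, then $\hat\delta(\epsilon)\le\delta_{\mu\sqrt{T/2}}(\epsilon)+T\zeta/2$ for every $\epsilon\ge0$.
\item[(b)] Let $B=1$ and $\kappa=1-(1-1/N)^2$. The profile for deleting a record exceeds by at most $T\zeta/2$ that of $T/2$ independent copies of the sampled Gaussian pair
\[
\big(\mathcal N(0,1),\ (1-\kappa)\mathcal N(0,1)+\kappa\mathcal N(\mu,1)\big).
\]
In particular, $\hat\delta(0)\le3\mu\sqrt T/N+T\zeta$.
\end{enumerate}
\end{theorem}

The theorem rests on a statement about two steps. Let $\mathcal G$ be the pair obtained from $(\mathcal N(0,1),\mathcal N(\mu,1))$ by replacing the output, with probability $\zeta$, by a symbol that names the hypothesis. In both directions, its divergence $D_\epsilon$ equals $\zeta+(1-\zeta)\delta_\mu(\epsilon)$.

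\begin{lemma}\label{lem:block}
Assume \eqref{eq:maps} and the numerical conditions of Theorem \ref{thm:gauss}. Let $x,e\in\mathbb R^d$ with $|e|\le\tau$, let $u,v$ be independent and uniform on $\Sp$, and put
\[
Z_\theta=F_\theta(x+\theta e+u)+v.
\]
Then $\mathcal G$ dominates the laws of $Z_0$ and $Z_1$.
\end{lemma}

\begin{proof}
A sphere can absorb only the tangential part of a shift. We let each of the two spheres absorb the normal part left by the other, and then bound the cost. There are four steps.

\begin{itemize}
\item \emph{A deformation that fixes the output.}
Evaluate $A=DF_\theta$ and $h$ at $x+\theta e+u$. Neither depends on $v$, and $\partial_\theta Z_\theta=Ae+h$. Define
\[
s=\ip uv,\qquad M=A\Pi_u,\qquad W=\ip{Mv}v,\qquad g=h+\ip eu Au .
\]
Then $|g|\le3\tau$. If $|s|\le\lambda/4$, then $W=\ip{Av}v-s\ip{Au}v\ge\lambda/2$. In this region, put
\[
\gamma=\ip gv/W,\qquad a=\Pi_ue+\gamma\,\Pi_uv,\qquad b=g-\gamma Mv .
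\]
Substitution gives
\begin{equation}\label{eq:tangent}
a\perp u,\qquad b\perp v,\qquad Aa+b=Ae+h .
\end{equation}
Moreover, $|\gamma|\le\bar\gamma:=2|\ip gv|/\lambda$ and $|a|+|b|\le4\tau+3\bar\gamma\le22\tau/\lambda$.

Choose a smooth cutoff $\chi(s)\in[0,1]$ that equals $1$ for $|s|\le\lambda/8$, vanishes for $|s|\ge\lambda/4$, and has $|\chi'|\le C/\lambda$. Let $\Psi_\theta$ be the flow on $\Sp\times\Sp$ of the tangent field $X_\theta=-\chi(s)(a,b)$. Over $0\le\theta\le1$, it changes $s$ by at most $22\tau/\lambda\le\lambda/16$. A trajectory starting in $\Omega_0=\{|s|\le\lambda/16\}$ therefore stays where $\chi=1$. By \eqref{eq:tangent} and (F3),
\begin{equation}\label{eq:fixed}
Z_1\circ\Psi_1=Z_0\ \text{ on }\Omega_0,\qquad \Pr(\Omega_0^c)\le2e^{-\lambda^2d/512}\le\zeta/4 .
\end{equation}

\item \emph{The divergence of the field.}
For a constant vector $c$, we have $\dv_u(\Pi_uc)=-(d-1)\ip cu$. The field $b$ is homogeneous of degree zero in $v$, so its spherical and Euclidean divergences agree. Hence
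\begin{align*}
\dv_ua&=-(d-1)\ip eu-(d-1)s\gamma+\ip{\nabla_u\gamma}{\Pi_uv},\\
\dv_vb&=-\gamma\tr M-W^{-1}\ip{g-\gamma(M+M^\top)v}{Mv}.
\end{align*}
By \eqref{eq:maps}, $\|D_ug\|\le\tau'+(4+\varrho)\tau$ and $|\nabla_uW|\le4+\varrho$. On the support of $\chi$, the last term of each line is thus bounded in absolute value by
\[
\Lambda=C\big(\tau'+(1+\varrho)(\tau+\bar\gamma)\big)/\lambda .
\]
The same bound holds for the cutoff term $\chi'(s)(\ip av+\ip ub)$. Write
\[
\dv X_\theta=\Sigma+\mathcal E,\qquad \Sigma=(d-1)\big(\ip eu+\ip hv\big).
\]
Using $\gamma W=\ip hv+\ip eu\ip{Au}v$ and $1-\chi\le8|s|/\lambda$, we obtain everywhere
\begin{equation}\label{eq:err}
|\mathcal E|\le\frac{8|s|}\lambda|\Sigma|+d\,|\ip eu\ip{Au}v|+\bar\gamma\big(|\tr M-dW|+2+d|s|\big)+\Lambda .
\end{equation}
Given $u$, the function $W$ is $4$-Lipschitz in $v$ and has mean $\tr M/d$. By (F3), applied conditionally on $u$ where needed, each of
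\[
s,\quad\ip{Au}v,\quad W-\tr M/d,\quad\ip eu/\tau,\quad\Sigma/(d\tau),\quad\lambda\bar\gamma/\tau
\]
has $L^r$ norm at most $C\sqrt{r/d}$. Apply Cauchy--Schwarz to the products in \eqref{eq:err}, and use $\lambda^2d\ge1$ for $\Lambda$. This gives
\begin{equation}\label{eq:mom}
\|\mathcal E\|_{L^r}\le CKr\quad(r\ge1),\qquad K:=\frac{(1+\varrho)\tau+\tau'}\lambda .
\end{equation}
Both $\dv X_\theta$ and $\Sigma$ have mean zero, so $\mathcal E$ does too.

\item \emph{Comparison with a Gaussian.}
Let $G$ be standard normal in $\mathbb R^d$, and realize $u$ as $G/|G|$. Then $u=\E[G\mid u]/\E|G|$, and $\E|G|\ge\sqrt{d-1}$. By Jensen's inequality, $(d-1)\ip eu$ is below $\mathcal N(0,d\tau^2)$ in convex order. The same holds for $(d-1)\ip hv$ conditionally on $u$. Replacing the second summand and then the first, we find that $\Sigma$ is below $\mathcal N(0,\mu_0^2)$ in convex order, where $\mu_0=\sqrt{2d}\,\tau$.

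For any event $E$ of probability $\Phi(z)$, it follows that
\[
\E[\pm\Sigma\,1_E]\le\E(\pm\Sigma+\mu_0z)_+-\mu_0z\Phi(z)\le\mu_0\varphi(z).
\]
For $\mathcal E$, let $\bar p=\Phi(-|z|)$. Apply H\"older's inequality and \eqref{eq:mom}, with $r=\log(1/\bar p)+1$, to the less likely of $E$ and $E^c$. Since $\bar p\asymp\varphi(z)/(1+|z|)$, we get $|\E[\mathcal E1_E]|\le CKr\bar p\le CK(1+|z|)\varphi(z)$. Altogether,
\begin{equation}\label{eq:iso}
|\E[1_E\dv X_\theta]|\le\big(\mu_0+CK(1+|z|)\big)\varphi(z).
\end{equation}

\item \emph{Integration along the flow.}
We pass to normal quantiles, as in Gaussian isoperimetry \cite{Ledoux}. If $0<\Pr(E)<1$, define $z(\theta)=\Phi^{-1}(\Pr(\Psi_\theta E))$. Liouville's formula states that
\[
\tfrac{d}{d\theta}\Pr(\Psi_\theta E)=\E[1_{\Psi_\theta E}\dv X_\theta].
\]
So \eqref{eq:iso} gives $|z'|\le\mu_0+CK(1+|z|)$. Since $\mu_0,K\le1$, Gr\"onwall's inequality yields
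\begin{equation}\label{eq:z}
|z(1)-z(0)|\le\mu_0+CK(1+|z(0)|).
\end{equation}

Fix an output event $\mathcal A$ with $\Pr(Z_0\in\mathcal A)>\zeta/2$. By \eqref{eq:fixed}, we can choose $E\subset\Omega_0\cap\{Z_0\in\mathcal A\}$ of probability exactly $\Pr(Z_0\in\mathcal A)-\zeta/4$. This probability lies in $[\zeta/4,1-\zeta/4]$, so $|z(0)|\le\sqrt{2\log(4/\zeta)}$. For a large enough $C_*$, \eqref{eq:z} gives $z(1)\ge z(0)-\mu$. As $\Psi_1E\subset\{Z_1\in\mathcal A\}$,
\[
\Pr(Z_0\in\mathcal A)-e^\epsilon\Pr(Z_1\in\mathcal A)\le\delta_\mu(\epsilon)+\zeta/2 .
\]
This bound is trivial for the remaining events $\mathcal A$. Since $\mu\le1$, we have $\delta_\mu(\epsilon)\le1/2$, so the right side is at most $\zeta+(1-\zeta)\delta_\mu(\epsilon)$. The hypotheses are symmetric in $Z_0$ and $Z_1$, which gives the other direction.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
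(a) Given the previous release, the next one has the laws of $Z_0$ and $Z_1$ under the two databases. Here $x$ and $x+e$ are the two results of the first gradient step. By Lemma \ref{lem:block} and (F1), $T/2$ copies of $\mathcal G$ dominate the process. The probability that any copy names the hypothesis is at most $T\zeta/2$. Otherwise, the copies are equivalent to one Gaussian pair with shift $\mu\sqrt{T/2}$.

(b) Given the previous release, let $R$ be the law of the next one when the record is deleted. With the record present, the law is $(1-\kappa)R+\kappa P$, where $P$ is conditioned on the record being sampled in the block. Both $R$ and $P$ are mixtures over pairs of records, and Lemma \ref{lem:block} applies to any two components. By joint convexity of $D_\epsilon$, the pair $\mathcal G=(R',P')$ dominates $(R,P)$. The kernel in (F1) also maps $(1-\kappa)R'+\kappa P'$ to $(1-\kappa)R+\kappa P$. Composing as in (a) proves the first claim.

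The $\chi^2$ divergence of the Gaussian mixture from $\mathcal N(0,1)$ is $\kappa^2(e^{\mu^2}-1)$, and $\kappa\le2/N$. By Pinsker's inequality, $T/2$ copies have
\[
\mathrm{TV}\le\sqrt{T(e^{\mu^2}-1)}/N\le1.5\,\mu\sqrt T/N.
\]
A replacement is a deletion followed by an insertion, so the triangle inequality finishes the proof.
\end{proof}

\subsubsection{Impact of the step size on privacy}
Full-gradient descent with noise $\mathcal N(0,I/d)$ has worst-case profile $\delta_{\Delta\sqrt{dT}/N}$. The sphere attains the same curve until $\eta\beta$ is within about $d^{-1/2}$ of one.

\begin{corollary}\label{cor}
Let $B=N$, $k=2$ and $\eta\beta<1$. Let $d\to\infty$ with $T\ge d$, $\Delta$ fixed, $\varrho$ bounded and $\Delta\sqrt{dT}/N\to\mu_*\in(0,\infty)$. Then, for each $\epsilon\ge0$,
\[
\hat\delta(\epsilon)\longrightarrow
\begin{cases}
\delta_{\mu_*}(\epsilon)&\text{if }\lambda^2d/\log T\to\infty,\\
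1&\text{if }\lambda^2d\to0.
\end{cases}
\]
\end{corollary}

\begin{proof}
Note that $\tau=O(1/d)$. In the first case, Theorem \ref{thm:gauss}(a) eventually applies with $\zeta=T^{-2}$, and $\mu\sqrt{T/2}\to\mu_*$. For the matching lower bound, take $\alpha=0$ in \eqref{eq:quad}. The variables $\sqrt d\,\ip{u_t}{e_1}$ have variance $1$ and fourth moment at most $3$. Hence $\sqrt{d/T}\,\ip{y_T}{e_1}$ converges in law to $\mathcal N(0,1)$ under $S$ and to $\mathcal N(\mu_*,1)$ under $S'$. A threshold event attains $\delta_{\mu_*}(\epsilon)$ in the limit.

In the second case, take $\alpha=\beta$. The observable vectors $y_{2j}-\lambda^2y_{2j-2}$ are independent copies of $Y=\lambda u+v$ under $S$. Under $S'$ they are copies of $Y+te_1$, where $t=(1+\lambda)\tau$. Let $\psi(y)=\ip y{e_1}(|y|^2-1-\lambda^2)$. Then
\[
\psi(Y+te_1)=(Y_1+t)\big(2\lambda\ip uv+2tY_1+t^2\big).
\]
The mean of $\psi$ is $0$ under $S$ and at least $2\tau/d$ under $S'$. By (F3), both second moments are $O((\lambda^2+\tau^2)/d^2)$. By Chebyshev's inequality, thresholding the average of $\psi$ identifies the database with error probability
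\[
O\Big(\frac{\lambda^2+\tau^2}{T\tau^2}\Big)=O(\lambda^2d+1/T)\to0.\qedhere
\]
\end{proof}

\subsection{Impact of $d$ and $k$ on privacy}
In a fixed dimension, the tangent spaces of the spheres in a block are sometimes nearly aligned. The next theorem shows that privacy is governed by the codimension of exact alignment, which is $m=(k-1)(d-1)$. Define
\[
\omega_m(t)=\begin{cases}t^{m/2},&1\le m\le3,\\ t^2\log(1/t),&m=4,\\ t^2,&m\ge5.\end{cases}
\]
Such rates are familiar from location families with singular densities \cite{IH}, which is what linear losses produce here. We show that no admissible non-convex loss has a worse rate.

\begin{theorem}\label{thm:dim}
Let $B=N$. If $k=1$ or $\eta\beta\ge1$, then $\hat\delta(\epsilon)=1$ for all $N$ and $\epsilon$. Otherwise, there are $c,C>0$, depending only on $d,k,\lambda,\varrho,\Delta$, such that for $N\ge C$,
\[
1-e^{-cT\omega_m(1/N)}\le\hat\delta(0)\le C\sqrt{T\omega_m(1/N)} .
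\]
Thus, for fixed $\delta\in(0,1)$ and $T\to\infty$, the sample size beyond which the algorithm is $(0,\delta)$-private has order $T^{2/m}$ for $m\le3$, $\sqrt{T\log T}$ for $m=4$, and $\sqrt T$ for $m\ge5$.
\end{theorem}

\begin{proof}
We treat the degenerate cases, bound the probability of alignment, and then prove the two inequalities.
\begin{itemize}
\item \emph{Cases without privacy.}
Use \eqref{eq:quad}. If $k=1$, then $y_1$ is uniform on $\Sp$ or on $\Sp+\tau e_1$, according to the database. If $\eta\beta\ge1$, take $\alpha=1/\eta$, and the same is true of $y_T$. These two laws are mutually singular.

\item \emph{Probability of alignment.}
Fix the start $y_0$ of a block. Let $y_j=F_\theta(y_{j-1})+u_j$, and regard $Z_\theta=y_k$ as a function on $\Sp^k$. Put $A_j=DF_\theta(y_j)$, $J_k=I$ and $J_j=J_{j+1}A_j$. The differential of $Z_\theta$ is the $d\times kd$ matrix
\[
\Gamma=(J_1\Pi_{u_1},\dots,J_k\Pi_{u_k}).
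\]
Let $\sigma_\theta=\min_{|p|=1}|\Gamma^\top p|$. We claim that, uniformly in $\theta$ and $y_0$,
\begin{equation}\label{eq:small}
\Pr(\sigma_\theta\le r)\le Cr^m .
\end{equation}
Suppose $|\Gamma^\top p|\le r$ with $|p|=1$, and put $p_j=J_j^\top p$. Then
\[
|p_j|\ge\lambda^k,\qquad|\Pi_{u_j}p_j|\le r,\qquad p_{j+1}=A_j^{-1}p_j.
\]
So $u_j$ is within angle $Cr$ of the line through $p_j$. Consequently, $u_{j+1}$ is within angle $Cr$ of the line through $A_j^{-1}u_j$. The latter line is determined by $u_1,\dots,u_j$. Each of these $k-1$ events has conditional probability at most $Cr^{d-1}$, which proves \eqref{eq:small}.

\item \emph{Upper bound.}
Write $t=1/N$, and let $\nabla$ denote differentiation on $\Sp^k$. The chain rule and \eqref{eq:maps} give
\[
\|\Gamma\|+\|\nabla\Gamma\|\le C,\qquad|\partial_\theta Z_\theta|+\|\partial_\theta\Gamma\|\le Ct .
\]
Where $\sigma_\theta>0$, let $\Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$ and $X_\theta=-\Gamma^+\partial_\theta Z_\theta$. This field is tangent to $\Sp^k$, and $Z_\theta$ is constant along its flow. We have $\|\Gamma^+\|=1/\sigma_\theta$. For any directional derivative $\partial$,
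\[
\partial\Gamma^+=-\Gamma^+(\partial\Gamma)\Gamma^++(I-\Gamma^+\Gamma)(\partial\Gamma)^\top(\Gamma\Gamma^\top)^{-1}.
\]
Hence $|X_\theta|\le Ct/\sigma_\theta$ and $|\dv X_\theta|\le Ct/\sigma_\theta^2$. Singular values are $1$-Lipschitz functions of the matrix. Along the flow, $\sigma_\theta^2$ therefore changes at rate at most $C\sigma_\theta(|X_\theta|+t)\le C_1t$.

It follows that the time-one map $\Psi$ exists on $U=\{\sigma_0^2>2C_1t\}$, with $\sigma_\theta^2\ge\sigma_0^2/2$ along each trajectory. Its Jacobian $\mathcal J$ satisfies $|\log\mathcal J|\le Ct/\sigma_0^2\le C$. Running the flow backwards shows that $\Psi(U)\supset\{\sigma_1^2>3C_1t\}$.

Since $Z_1\circ\Psi=Z_0$ on $U$, the part of the law of $Z_1$ coming from $\Psi(U)$ is the image under $Z_0$ of the measure with density $\mathcal J1_U$. By (F2) and \eqref{eq:small},
\begin{align*}
H^2(Z_0,Z_1)&\le\E[(1-\sqrt{\mathcal J})^21_U]+\Pr(U^c)+\Pr(\Psi(U)^c)\\
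&\le Ct^2\,\E[\sigma_0^{-4}1_U]+Ct^{m/2}\le C\omega_m(t).
\end{align*}
Composing the $T/k$ blocks by (F2) gives the upper bound.

\item \emph{Lower bound.}
Take $\alpha=0$ in \eqref{eq:quad}. The block increments are independent copies of $Y=u_1+\dots+u_k$ or of $Y+\tau e_1$. Put $\xi=k-|Y|$. The identity $k^2-|Y|^2=\sum_{i<j}|u_i-u_j|^2$ gives
\begin{equation}\label{eq:edge}
\Pr(\xi\le r)\asymp r^{m/2}\qquad(0<r\le1).
\end{equation}
Let $\psi(y)=\ip y{e_1}/\max\{k-|y|,\tau\}$. Under either law,
\[
\E\psi^2\le C\,\E\max\{\xi,\tau\}^{-2}\le C\omega_m(\tau)/\tau^2 .
\]
The function $\psi$ is increasing in the direction $e_1$. If $2\tau<\xi\le1$ and $Y_1\ge|Y|/2$, its derivative along the segment from $Y$ to $Y+\tau e_1$ is at least $c\xi^{-2}$. The direction of $Y$ is independent of $\xi$. So, for small $\tau$,
\[
\E\psi(Y+\tau e_1)-\E\psi(Y)\ge c\tau\,\E[\xi^{-2};\,2\tau<\xi\le1]\ge c\,\omega_m(\tau)/\tau .
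\]
The last step applies \eqref{eq:edge} to a geometric sequence of intervals with a large fixed ratio. By Cauchy--Schwarz,
\[
(\E_P\psi-\E_Q\psi)^2\le2H^2(P,Q)\,(\E_P\psi^2+\E_Q\psi^2).
\]
Each block thus has $H^2\ge c\,\omega_m(\tau)$. Independence and (F2) give the lower bound.\qedhere
\end{itemize}
\end{proof}

\subsection{Privacy without a Lipschitz Hessian}
The flows above differentiate the Hessian. We can avoid this by using the Fourier decay of the noise, through the energy method of geometric measure theory \cite{Mattila}. The price is a constant that depends on the dimension.

\begin{theorem}\label{thm:rough}
Let $B=N$, $k=2$ and $\eta\beta<1$, and drop Assumption 2. Let the noise have any law $\nu$ on the closed unit ball such that
\[
\nu(\{y:|y-x|\le r\})\le K_0r^{a},\qquad|\hat\nu(\xi)|^2\le K_0|\xi|^{-b}
\]
for all $x,r,\xi$, where $a>0$ and $a+b>d+4$. Then $\hat\delta(0)\le C\Delta\sqrt T/N$, with $C$ depending only on $d,a,b,K_0,\lambda$. The sphere has $a=b=d-1$, so it qualifies for $d\ge7$.
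\end{theorem}

\begin{proof}
The hypotheses are invariant under reflection, so let $u\sim\nu$. In one block, put $Y_\theta=F_\theta(x+\theta e+u)$, so that $|\partial_\theta Y_\theta|\le3\tau$. For a weight $0\le q(u)\le1$, let $\pi_q$ be the image of $q\nu$ under $Y_\theta$, and let $f_q=\pi_q*\nu$. The output of the block has law $p_\theta=f_1$, and $0\le f_q\le p_\theta$.

Necessarily $a\le d$. Choose $s$ with $\max\{0,d+4-b\}<s<a$. Since $|F_\theta(y)-F_\theta(y')|\ge\lambda|y-y'|$, the energy
\[
I_s(\pi_q)=\iint|y-y'|^{-s}\,d\pi_q(y)\,d\pi_q(y')
\]
is at most $\lambda^{-s}I_s(\nu)\le C$. For $0<s<d$, one has $I_s(\pi)=c_{d,s}\int|\hat\pi(\xi)|^2|\xi|^{s-d}d\xi$ \cite{Mattila}. Also, $(1+|\xi|)^4|\hat\nu(\xi)|^2\le C|\xi|^{s-d}$. Therefore $f_q$ is a function with $\|f_q\|_{W^{2,2}}\le C$. It is supported in a ball of radius $3$.

We next use an inequality of Lions--Villani type \cite{LV}. For smooth, compactly supported $f\ge0$ and $t>0$, integration by parts gives
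\[
\int\frac{(\partial_if)^4}{(f+t)^2}=3\int\frac{(\partial_if)^2\,\partial_i^2f}{f+t}.
\]
By Cauchy--Schwarz, $\|(\partial_if)^2/(f+t)\|_{L^2}\le3\|\partial_i^2f\|_{L^2}$. This extends to $f_q$ by mollification. The bounded support then gives $\int(\partial_if_q)^2/(f_q+t)\le C$.

Let $q_i^\pm$ be the positive and negative parts of the $i$th coordinate of $\partial_\theta Y_\theta/(3\tau)$. Differentiating against test functions gives
\[
\partial_\theta p_\theta=-3\tau\sum_{i=1}^d\partial_i\big(f_{q_i^+}-f_{q_i^-}\big).
\]
The right side is bounded in $L^2$, so $\theta\mapsto p_\theta$ is absolutely continuous in $L^2$. Since $f_q\le p_\theta$,
\[
\int\big(\sqrt{p_1+t}-\sqrt{p_0+t}\big)^2\le\frac14\int_0^1\!\!\int\frac{(\partial_\theta p_\theta)^2}{p_\theta+t}\,dy\,d\theta\le C\tau^2 .
\]
Letting $t\downarrow0$ gives $H^2\le C\tau^2$ for each block. Fact (F2) completes the proof.
\end{proof}

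\subsection{Convergence guarantees}
Withholding iterates does not alter the trajectory, so the analysis of \cite{Ge} applies as it stands. Suppose in addition that $L_S$ is bounded and strict saddle in the sense of that paper. Fix the dimension, the regularity parameters and the failure probability. Their theorem states that, for small $\eta$, the iterate after $T=O(\eta^{-2})$ steps is within $O(\sqrt{\eta\log(1/\eta)})$ of a local minimum, except with that failure probability. We may take $T$ even, since one more step preserves this bound.

For $B=N$ and $d\ge6$, Theorem \ref{thm:dim} makes this run $(0,\delta)$-private with $\eta$ of order $1/(N\delta)$. The distance to a local minimum is then $\tilde O((N\delta)^{-1/2})$. The same calculation with the linear privacy bound of \cite{TK} for the solid ball gives $\tilde O((N\delta)^{-1/4})$.

\subsection{Discussion}
A sphere of radius $R$ reduces to the unit sphere on replacing $\ell$ by $\ell/R$ and $\eta$ by $R\eta$. This leaves $\eta\beta$ unchanged, so a larger radius cannot repair the failure at $\eta\beta\ge1$. Some additive term in Theorem \ref{thm:gauss} is unavoidable, because the two outputs can have different supports. The theorem allows $\zeta$ to be exponentially small in $\lambda^2d$.

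Some questions remain open. Corollary \ref{cor} leaves a factor $\sqrt{\log T}$ between its two ranges of $\lambda$. We do not claim that the constant for single-record sampling in Theorem \ref{thm:gauss}(b) is optimal. We also do not know whether the Gaussian limit holds without a Lipschitz Hessian.

\section{Conclusion}
Gradient descent perturbed on a sphere is private once every second iterate is withheld, provided $\eta\beta<1$. For full gradients, the order of the required sample size in a fixed dimension is determined by the single number $(k-1)(d-1)$. In high dimension, the worst-case privacy curve converges to that of Gaussian noise with the same covariance, although no individual step has any privacy.

\begin{thebibliography}{99}
\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.
\bibitem{Abadi} M. Abadi et al., ``Deep learning with differential privacy,'' in \emph{ACM CCS}, 2016.
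\bibitem{Ge} R. Ge, F. Huang, C. Jin, and Y. Yuan, ``Escaping from saddle points: Online stochastic gradient for tensor decomposition,'' in \emph{COLT}, 2015.
\bibitem{TK} T. Tholeti and S. Kalyani, ``On the differentially private nature of perturbed gradient descent,'' arXiv:2101.06847, 2021.
\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, ``Privacy amplification by iteration,'' in \emph{FOCS}, 2018.
\bibitem{AT} J. Altschuler and K. Talwar, ``Privacy of noisy stochastic gradient descent: More iterations without more privacy loss,'' in \emph{NeurIPS}, 2022.
\bibitem{AD} S. Asoodeh and M. Diaz, ``Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses,'' arXiv:2305.09903, 2023.
\bibitem{Ann} M. S. M. S. Annamalai, ``It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss,'' arXiv:2407.06496, 2024.
\bibitem{DSZ} J. Dong, W. Su, and L. Zhang, ``A central limit theorem for differentially private query answering,'' in \emph{NeurIPS}, 2021.
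\bibitem{WBP} Y. Wei, A. Bienstock, and A. Polychroniadou, ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' arXiv:2606.08681, 2026.
\bibitem{WA} A. Watkins and R. Arora, ``Differential privacy of gradient descent on perturbed objectives,'' arXiv:2610.02716, 2026.
\bibitem{GRS} D. Gupta, M. Razaviyayn, and V. Sharan, ``On the inherent privacy of zeroth order projected gradient descent,'' arXiv:2507.05610, 2025.
\bibitem{Moser} J. Moser, ``On the volume elements on a manifold,'' \emph{Trans. Amer. Math. Soc.}, vol. 120, 1965.
\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{DRS} J. Dong, A. Roth, and W. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, vol. 84, 2022.
\bibitem{ZDW} Y. Zhu, J. Dong, and Y.-X. Wang, ``Optimal accounting of differential privacy via characteristic function,'' in \emph{AISTATS}, 2022.
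\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{IH} I. Ibragimov and R. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{Mattila} P. Mattila, \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge Univ. Press, 2015.
\bibitem{LV} P.-L. Lions and C. Villani, ``R\'egularit\'e optimale de racines carr\'ees,'' \emph{C. R. Acad. Sci. Paris}, vol. 321, 1995.
\end{thebibliography}

\end{document}
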